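\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\scprd}[1]{\langle #1 \rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\Text}{T_{\mathrm{ext}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
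\newtheorem{ex}[thm]{Example}

\title{Finite-time stabilization of lossless port-Hamiltonian systems by passive controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
Consider a lossless first-order port-Hamiltonian system whose energy density has bounded variation and whose input and output dominate the state at one endpoint. We show that a passive linear time-invariant controller, in general of infinite dimension, brings it to rest in finite time. For strings with travel time $\tau$ whose logarithmic impedance has variation $V$, the least time needed by such controllers is $\tau(\pi \e^{V/2}+O(1))$ in the worst case. Static damping, whatever its gain, can need a time of order $\tau \e^{V}$ merely to halve the norm of the state.
\end{abstract}

\section{Introduction}

The subject of this paper is how fast a port-Hamiltonian system with a discontinuous energy density can be stopped by a controller that has no energy source. The systems in question are
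\begin{align} \label{eq:system}
\dot{x} = \cA x := P_1 \partial_{\zeta}(\cH x) + P_0 \cH x,
\qquad u(t) = \cB x(t), \qquad y(t) = \cC x(t)
\end{align}
in the space $X := L^2([a,b],\C^m)$ with the scalar product $\scprd{x,\xi} := \int_a^b x^* \cH \xi \d\zeta$ and the energy $\norm{x}^2/2$. Here $P_1 = P_1^*$ is invertible, $P_0 = -P_0^*$, and the energy density $\cH$ is measurable and self-adjoint with $0 < \underline{m} \le \cH(\zeta) \le \overline{m}$ for all $\zeta$. Writing $f|_{\partial} := (f(b),f(a)) \in \C^{2m}$, we put
\begin{gather*}
D(\cA) := \big\{ x \in X : \cH x \in W^{1,2}((a,b),\C^m) \text{ and } W_{B,1}(\cH x)|_{\partial} = 0 \big\}, \\
\cB x := W_{B,2}(\cH x)|_{\partial}, \qquad \cC x := W_C (\cH x)|_{\partial}
\end{gather*}
with $W_{B,1} \in \C^{(m-k)\times 2m}$ and $W_{B,2}, W_C \in \C^{k \times 2m}$, where $1 \le k \le m$. We assume that the system is lossless and that input and output dominate the state at an endpoint $c \in \{a,b\}$. That is, for some $\kappa > 0$ and all $x \in D(\cA)$,
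\begin{align}
\Re \scprd{x,\cA x} &= \Re\, (\cB x)^* \cC x, \label{eq:lossless} \\
|\cB x|^2 + |\cC x|^2 &\ge \kappa\, |(\cH x)(c)|^2. \label{eq:domination}
\end{align}
Schmid~\cite{Sc} (Theorem~3.5 and Corollary~3.6) proved that if $\cH$ is of bounded variation, then for every $\mu > 0$ the restriction $\cA_{\mu}$ of $\cA$ defined by the damper $u = -\mu y$ generates an exponentially stable contraction semigroup. An inequality in~\eqref{eq:lossless} suffices for this. The decay time obtained there grows exponentially with the variation of $\cH$, and jumps do trap waves for a long time. We ask whether this slowness belongs to the damper or is shared by every passive device that could take its place.
\smallskip

Our answer is that passive controllers with memory can be much faster. If $\cH$ is of bounded variation and \eqref{eq:lossless}, \eqref{eq:domination} hold, then there is a passive linear time-invariant controller whose closed-loop semigroup vanishes from the time
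\begin{align} \label{eq:T}
T = \tau \Big( \pi \sqrt{\nu\,(\e^V+1)} + 2\pi + 2 \Big)
\end{align}
on (Theorem~\ref{thm:main}). Here $\tau$ is the travel time at the slowest wave speed, $\nu$ is the largest ratio of wave speeds at one point, and $V$ is a logarithmic variation of $\cH$ plus a term due to $P_0$. The controller acts by $\hat{u}(s) = -G(s)\hat{y}(s)$, where $G$ is bounded and has uniformly positive real part in the right half-plane. It depends on $\cH$ and is in general infinite-dimensional.

For a string clamped at one end and controlled at the other, $\nu = 1$ and $V$ is the variation of the logarithm of the impedance. In this case the leading term of~\eqref{eq:T} is optimal, including its constant. If $\Text$ is the infimum of the extinction times of passive linear time-invariant controllers, then
\begin{align} \label{eq:sharp}
\tau \big( \pi \e^{V/2} - 2 \big) \le \sup \Text \le \tau \big( \pi \e^{V/2} + 10 \big),
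\end{align}
the supremum being taken over all strings with given $\tau$ and $V>0$ (Corollary~\ref{cor:sharp}). Among these strings there are some with $\norm{\e^{\cA_{\mu}t}} \ge 1/2$ for all $\mu > 0$ and all $t \le \tau \lfloor \e^V/4 \rfloor$. Arbitrary controls that never raise the energy above its initial value, even nonlinear ones that know the initial state, can improve the leading term in~\eqref{eq:sharp} by a factor of at most $2$.

The construction works for any lossless system described by a skew-symmetric operator in a separable Hilbert space. It shows that $\Text$ equals, up to an absolute factor, the infimum of duration times overshoot over all linear null controls, passive or not (Corollary~\ref{cor:overshoot}). In particular, if such a system can be steered to rest by a linear rule with bounded overshoot, then it can be stopped passively.
\smallskip

Earlier results on passive boundary control mostly concern asymptotic decay. Exponential stability under static boundary conditions is proved in \cite{CoZu, JaZw, Sc}. It is characterized in~\cite{TrWa} and, for all measurable densities, in~\cite{KuWa}. Finite-dimensional passive controllers are treated in \cite{AuJa, RLMZ}, and positive-real impedances with memory in~\cite{MHM}. Extinction by static dampers is known in special situations, such as a homogeneous string with a matched end~\cite{Ma} and suitably damped trees of such strings~\cite{APR}. Backstepping \cite{CVKB, HDVK} stabilizes large classes of hyperbolic systems with smooth speeds in a time determined by the speeds alone, but it imposes no passivity on the feedback. By~\eqref{eq:sharp}, no bound of that kind holds for passive controllers. We know of no earlier general theorem on passive extinction.

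Several of our tools are classical. Lemma~\ref{lm:delay} is a form of the translation representation of Lax and Phillips~\cite{LaPh}. Extensions of a symmetric operator to a larger space, and their description by frequency-dependent boundary conditions, are due to Naimark and \v{S}traus \cite{AkGl, St}. We describe controllers by linear relations as in~\cite{ArSt}. The sine window of Lemma~\ref{lm:window} is used for observability estimates in~\cite{Mi}, and Lemma~\ref{lm:sideways} is a frequency-domain version of the sideways energy estimate of \cite{CoZu, Sc}, compare~\cite{TrWa}. The lower bounds use an extremal problem of Fej\'er \cite{Fe, BoKa} and the argument by which Grover's search algorithm~\cite{Gr} is shown to be optimal \cite{BBBV, Za}. The passage from $\e^V$ to $\e^{V/2}$ is analogous to the quadratic speedup of that algorithm, and the slow window with a small corrector has a counterpart in~\cite{BeYo}.
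\smallskip

Scalar products are linear in the second argument, $|\cdot|$ is the Euclidean norm, and $\norm{\cdot}_p$ is the norm of $L^p$. The Fourier transform is $\hat{\psi}(\omega) := \int_{\R} \e^{-i\omega t}\psi(t) \d t$, and with the argument $s$ a hat denotes the Laplace transform. Functions on an interval are extended by zero when necessary.

\section{Some operator-theoretic preliminaries}

In this section $X \ne \{0\}$ is any separable complex Hilbert space and $A_0$ is a closed, densely defined, skew-symmetric operator in $X$. Later on, $A_0$ will be the restriction of $\cA$ to $u = y = 0$.

A \emph{passive extension} of $A_0$ is the generator $\tA$ of a contraction semigroup on a Hilbert space $X \oplus X_c$ such that $(\xi,0) \in D(\tA)$ and $\tA(\xi,0) = (A_0\xi,0)$ for all $\xi \in D(A_0)$. We set
\begin{align*}
\Text := \inf \big\{ T > 0 : \e^{\tA T} = 0 \text{ for some passive extension } \tA \big\},
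\end{align*}
with $\inf \emptyset := \infty$. A \emph{delay representation of length $T$} is a bounded linear map $\Psi : X \to L^2(\R,\cK)$, with $\cK$ a Hilbert space, such that every $\Psi\xi$ vanishes outside $[0,T]$ and
\begin{align} \label{eq:intertwine}
\Psi\xi \in W^{1,2}(\R,\cK) \quad \text{and} \quad (\Psi\xi)' = \Psi A_0\xi \qquad (\xi \in D(A_0)).
\end{align}

\begin{lm} \label{lm:delay}
There is a passive extension with $\e^{\tA T} = 0$ if and only if there is an isometric delay representation of length $T$.
\end{lm}

\begin{proof}
The left shift on $L^2((0,T),\cK)$ vanishes at time $T$, and its generator is the derivative with the boundary condition $\psi(T) = 0$. If $\Psi$ is an isometric delay representation, we identify $X$ with $\Psi X$ and let $X_c$ be its orthogonal complement in $L^2((0,T),\cK)$. By~\eqref{eq:intertwine}, the generator of the shift is a passive extension.

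Conversely, let $\tA$ be a passive extension with $\e^{\tA T} = 0$. Let $\cK$ be the Hilbert space obtained from the non-negative form
\begin{align} \label{eq:form}
-\scprd{w,\tA w'} - \scprd{\tA w,w'} \qquad (w,w' \in D(\tA))
\end{align}
by factoring out its null space and completing. The canonical map $C : D(\tA) \to \cK$ is bounded for the graph norm, and $\int_0^T \norm{C\e^{\tA t}w}^2 \d t = \norm{w}^2$. So $w \mapsto C\e^{\tA\,\cdot}w$ extends to an isometry $O : X \oplus X_c \to L^2((0,T),\cK)$. It intertwines $\e^{\tA t}$ with the left shift, and hence it intertwines the generators. For $\xi \in D(A_0)$, the function $O(\xi,0)$ also vanishes at $t = 0$, because $C(\xi,0) = 0$. Thus $\Psi\xi := O(\xi,0)$ satisfies~\eqref{eq:intertwine}.
\end{proof}

We will build delay representations from two ingredients. A \emph{spectral pair} $(J,B)$ consists of a self-adjoint operator $B$ in a Hilbert space $\cK$ and a bounded linear map $J : X \to \cK$ with $JA_0 \subset iBJ$. A \emph{left inverse of type $(\tau,\Lambda)$}, where $\tau,\Lambda > 0$, is a linear map $F : X \to L^1(\R,X)$ such that $F\xi$ vanishes outside $[-\tau,\tau]$, $\norm{F\xi}_1 \le \Lambda\norm{\xi}$, and the operators $\hat{F}(\omega)\xi := \widehat{F\xi}(\omega)$ satisfy
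\begin{align} \label{eq:left-inverse}
\hat{F}(\omega)(i\omega - A_0)\xi = \xi \qquad (\omega \in \R,\ \xi \in D(A_0)).
\end{align}
Given such an $F$, we put
\begin{align*}
\sigma := \frac{1}{\Lambda+2\tau}, \qquad
\delta_- := 2\tau\Lambda\sigma^2, \qquad
\delta_+ := (\Lambda^2+2\tau\Lambda)\sigma^2,
\end{align*}
so that $\delta := \delta_- + \delta_+ = 1 - 4\tau^2\sigma^2 < 1$. We also define the window
\begin{align*}
\chi(t) := \sqrt{2\sigma/\pi}\,\sin\big(\sigma(t-\tau)\big) \qquad (\tau \le t \le \tau+\pi/\sigma).
\end{align*}
It belongs to $W^{1,2}(\R)$ and has $\norm{\chi}_2 = 1$ and $\norm{\chi'}_2 = \sigma$. Cutting off $\e^{iBt}J\xi$ with $\chi$ destroys the intertwining property, but $F$ repairs it at a cost of second order in $\sigma$.

\begin{lm} \label{lm:window}
Suppose $F$ is a left inverse of type $(\tau,\Lambda)$ and $(J,B)$ is a spectral pair. Then
\begin{align} \label{eq:Psi-J}
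(\Psi_J\xi)(t) := \chi(t)\e^{iBt}J\xi - \int_{\R} \chi'(t-s)\,\e^{iB(t-s)}J\,(F\xi)(s) \d s
\end{align}
defines a delay representation of length $\pi\Lambda+(2\pi+2)\tau$, and
\begin{align} \label{eq:defect}
-\delta_-\norm{J}^2 \le \Psi_J^*\Psi_J - J^*J \le \delta_+\norm{J}^2.
\end{align}
\end{lm}

\begin{proof}
Write the right-hand side of~\eqref{eq:Psi-J} as $\psi_1(t)-\psi_2(t)$. Both terms vanish outside $[0,\pi/\sigma+2\tau]$, which has the asserted length. We have $\norm{\psi_1}_2 = \norm{J\xi}$ and, by Minkowski's inequality, $\norm{\psi_2}_2 \le \sigma\Lambda\norm{J}\norm{\xi}$. Since $\e^{iBt}$ is a unitary group,
\begin{align*}
\scprd{\psi_1,\psi_2} = \int_{-\tau}^{\tau} h(s)\,\scprd{\e^{iBs}J\xi, J(F\xi)(s)} \d s,
\qquad h(s) := \int_{\R}\chi(t+s)\chi'(t) \d t.
\end{align*}
Now $h(0) = 0$ and $|h'| \le \sigma^2$, so $|\scprd{\psi_1,\psi_2}| \le \sigma^2\tau\Lambda\norm{J}^2\norm{\xi}^2$. Expanding $\norm{\psi_1-\psi_2}_2^2$ gives~\eqref{eq:defect}.

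By the spectral theorem,
\begin{align} \label{eq:Psi-J-hat}
\widehat{\Psi_J\xi}(\omega) = \hat{\chi}(\omega-B)J\xi - i(\omega-B)\hat{\chi}(\omega-B)J\hat{F}(\omega)\xi.
\end{align}
Fix $\omega$ and insert $\xi = (i\omega-A_0)\eta$ with $\eta \in D(A_0)$. Then $J\xi = i(\omega-B)J\eta$ and $\hat{F}(\omega)\xi = \eta$, so the two terms cancel. Hence $\widehat{\Psi_JA_0\eta}(\omega) = i\omega\,\widehat{\Psi_J\eta}(\omega)$ for all $\omega$, which is~\eqref{eq:intertwine}.
\end{proof}

The error in~\eqref{eq:defect} can be removed by iteration without increasing the length.

\begin{thm} \label{thm:abstract}
Suppose $A_0$ has a left inverse of type $(\tau,\Lambda)$. Then there is an isometric delay representation $\Psi$ of length $\pi\Lambda+(2\pi+2)\tau$. Given a spectral pair $(J,B)$ with isometric $J$, one can choose $\Psi$ to have a positive multiple of $\Psi_J$ as an orthogonal summand.
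\end{thm}

\begin{proof}
Call a bounded self-adjoint operator $N$ on $X$ \emph{invariant} if
\begin{align*}
\scprd{N\xi,A_0\eta} + \scprd{NA_0\xi,\eta} = 0 \qquad (\xi,\eta \in D(A_0)).
\end{align*}
The invariant operators form a real vector space. It contains the identity and, by~\eqref{eq:intertwine}, the operator $\Psi^*\Psi$ for every delay representation $\Psi$.
\smallskip

In a first step, we show that every invariant $N \ge 0$ equals $J_N^*J_N$ for a spectral pair $(J_N,B_N)$. Let $\cK_0$ be the closure of $\ran N^{1/2}$. On the dense subspace $N^{1/2}D(A_0)$ of $\cK_0$ put
\begin{align*}
B'N^{1/2}\xi := -iN^{1/2}A_0\xi.
\end{align*}
Invariance says that $\scprd{N^{1/2}\xi,-iN^{1/2}A_0\eta} = \scprd{-iN^{1/2}A_0\xi,N^{1/2}\eta}$. Together with density, this shows that $B'$ is well defined and symmetric. The operator $B' \oplus (-B')$ has equal deficiency indices and therefore a self-adjoint extension $B_N$ in $\cK_0 \oplus \cK_0$. Take $J_N\xi := (N^{1/2}\xi,0)$.
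\smallskip

In a second step, we exhaust the identity. Choose $\alpha_0,\beta_0 > 0$ with $\alpha_0+\beta_0 = 1$ and $(1-\delta)\alpha_0 = \delta_+\beta_0$, and put $\alpha_n := \delta^n\alpha_0$ and $\beta_n := \delta^n\beta_0$. Starting from $N_0 := 1$, we construct invariant operators with
\begin{align} \label{eq:induction}
\alpha_n \le N_n \le \alpha_n+\beta_n.
\end{align}
Given $N_n$, the first step provides a spectral pair $(J_n,B_n)$ with $J_n^*J_n = N_n-\alpha_n$. In particular $\norm{J_n}^2 \le \beta_n$. The operator $N_{n+1} := N_n - \Psi_{J_n}^*\Psi_{J_n}$ is invariant, and \eqref{eq:defect} yields
\begin{align*}
\alpha_{n+1} = \alpha_n-\delta_+\beta_n \le N_{n+1} \le \alpha_n+\delta_-\beta_n = \alpha_{n+1}+\beta_{n+1}.
\end{align*}
This completes the induction. By~\eqref{eq:induction} we have $\norm{N_n} \le \delta^n \to 0$, so $\sum_{n\ge 0}\Psi_{J_n}^*\Psi_{J_n} = 1$. Therefore $\Psi\xi := (\Psi_{J_n}\xi)_{n \ge 0}$ is an isometry, and it inherits the support property and~\eqref{eq:intertwine} from its components. For the last assertion, take $(J_0,B_0) := (\sqrt{\beta_0}\,J,B)$.
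\end{proof}

A \emph{trajectory} is a continuous function $x$ from an interval to $X$ with $\frac{\mathrm{d}}{\mathrm{d}t}\scprd{\xi,x(t)} = -\scprd{A_0\xi,x(t)}$ for all $\xi \in D(A_0)$. For the system~\eqref{eq:system}, this means a weak solution with no condition on input and output. A \emph{null control of duration $T_0$ and overshoot $M$} is a family $(Y(t))_{t \in [0,T_0]}$ of linear operators with $Y(0) = 1$, $Y(T_0) = 0$ and $\norm{Y(t)} \le M$ whose orbits are trajectories.

\begin{cor} \label{cor:overshoot}
Let $T_* \in [0,\infty]$ be the infimum of $MT_0$ over all null controls. Then
\begin{align*}
T_* \le \Text \le (3\pi+2)\,T_*.
\end{align*}
\end{cor}

\begin{proof}
If $\Psi$ is an isometric delay representation of length $T$, then $Y(t)x := \Psi^*\big((\Psi x)(\cdot+t)\big)$ is a null control of duration $T$ and overshoot $1$. With Lemma~\ref{lm:delay}, this gives the first inequality.

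Given a null control, put $(F\xi)(s) := -Y(-s)^*\xi$ for $s \in [-T_0,0]$. This function is weakly continuous and hence measurable. For $\xi \in D(A_0)$ and $x \in X$,
\begin{align*}
\scprd{\hat{F}(\omega)(i\omega-A_0)\xi,x} = -\int_0^{T_0}\frac{\mathrm{d}}{\mathrm{d}t}\Big(\e^{-i\omega t}\scprd{\xi,Y(t)x}\Big) \d t = \scprd{\xi,x}.
\end{align*}
So $F$ is a left inverse of type $(T_0,MT_0)$. As $M \ge 1$, the second inequality follows from Theorem~\ref{thm:abstract} and Lemma~\ref{lm:delay}.
\end{proof}

\section{Extinction results}

We return to the system~\eqref{eq:system}. A linear time-invariant controller is given by a Hilbert space $X_c$ and a linear subspace $\Sigma \subset X_c \times X_c \times \C^k \times \C^k$. Its state $z$ obeys $(z,\dot{z},u,y) \in \Sigma$. We speak of a \emph{passive controller} if
\begin{align} \label{eq:passive}
\Re\scprd{z,z'} \le -\Re u^*y \qquad ((z,z',u,y) \in \Sigma)
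\end{align}
and if the closed loop is well-posed, in the sense that
\begin{align} \label{eq:closed-loop}
\big\{ \big((x,z),(\cA x,z')\big) : x \in D(\cA) \text{ and } (z,z',\cB x,\cC x) \in \Sigma \big\}
\end{align}
is the graph of the generator $\tA$ of a strongly continuous semigroup on $X \oplus X_c$. The damper is the case $X_c = \{0\}$, $u = -\mu y$. We say that the controller has the \emph{transfer function} $G$ if, for $\Re s > 0$, the space
\begin{align*}
\Sigma(s) := \{ (u,y) : (z,sz,u,y) \in \Sigma \text{ for some } z \in X_c \}
\end{align*}
consists of the pairs with $u = -G(s)y$. If such a controller starts from $z(0) = 0$, then the closed-loop solution satisfies $(s-\cA)\hat{x}(s) = x(0)$ and $\cB\hat{x}(s) = -G(s)\cC\hat{x}(s)$.

From now on, $A_0$ is the restriction of $\cA$ to $\ker\cB \cap \ker\cC$. The first of three preparatory lemmas shows that $\Text$ has the meaning announced in the introduction.

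\begin{lm} \label{lm:controller}
Suppose \eqref{eq:lossless} holds. Then $A_0$ is closed, densely defined and skew-symmetric, and $A_0^* = -\cA$. The closed-loop generators of passive controllers are precisely the passive extensions of $A_0$. A controller belonging to the passive extension $\tA$ is
\begin{align} \label{eq:Sigma}
\Sigma := \big\{ (z,z',\cB x,\cC x) : (x,z) \in D(\tA) \text{ and } \tA(x,z) = (\cA x,z') \big\}.
\end{align}
\end{lm}

\begin{proof}
Integration by parts and polarization of~\eqref{eq:lossless} give, for $\xi,x \in D(\cA)$,
\begin{align} \label{eq:green}
\scprd{\xi,\cA x} + \scprd{\cA\xi,x} = (\cH\xi)^*P_1(\cH x)\Big|_a^b = (\cB\xi)^*\cC x + (\cC\xi)^*\cB x.
\end{align}
So $A_0$ is skew-symmetric. Its domain contains $\cH^{-1}C_c^{\infty}((a,b),\C^m)$, and it is closed because the boundary values are continuous for the graph norm. Put $\cV := \ker W_{B,1}$ and $\cV_0 := \cV \cap \ker W_{B,2} \cap \ker W_C$, and let $\cV_0^{\perp}$ be the orthogonal space of $\cV_0$ for the non-degenerate form $\diag(P_1,-P_1)$. By~\eqref{eq:green}, $\cV \subset \cV_0^{\perp}$. Since $\dim\cV \ge m+k$ and $\dim\cV_0 \ge m-k$, equality holds. Integration by parts shows that $-A_0^*$ is the differential expression in~\eqref{eq:system} with boundary values in $\cV_0^{\perp}$. Hence $-A_0^* = \cA$.

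The closed-loop generator of a passive controller is dissipative by \eqref{eq:lossless} and~\eqref{eq:passive}, and it extends $A_0$ because $0 \in \Sigma$. Conversely, let $\tA$ be a passive extension and $\tA(x,z) = (x',z')$. For $\xi \in D(A_0)$, the vector $(\xi,0)$ is a null vector of the form~\eqref{eq:form}. By the Cauchy--Schwarz inequality, $\scprd{\xi,x'} + \scprd{A_0\xi,x} = 0$. Thus $x \in D(\cA)$ and $x' = \cA x$. It follows that the space~\eqref{eq:Sigma} satisfies~\eqref{eq:passive} and that \eqref{eq:closed-loop} contains the graph of $\tA$. Finally, let $x_1 \in D(\cA)$ and $(z,z',\cB x_1,\cC x_1) \in \Sigma$. With $x$ as in~\eqref{eq:Sigma} we have $x_1-x \in D(A_0)$. So $(x_1,z) \in D(\tA)$ and $\tA(x_1,z) = (\cA x_1,z')$, and \eqref{eq:closed-loop} equals the graph of $\tA$.
\end{proof}

Let now $\cH$ be of bounded variation. We define the constants in~\eqref{eq:T}. Put
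\begin{align*}
Q := \cH^{-1}, \qquad \gamma(\zeta) := \norm{Q(\zeta)^{1/2}P_1^{-1}Q(\zeta)^{1/2}}, \qquad S := Q/\gamma, \qquad |v|_{\zeta}^2 := v^*S(\zeta)v.
\end{align*}
The number $1/\gamma(\zeta)$ is the smallest modulus of an eigenvalue of $P_1\cH(\zeta)$, that is, the slowest wave speed at $\zeta$. For positive definite matrices, let $d(S_1,S_2)$ be the least $d \ge 0$ with $\e^{-d}S_1 \le S_2 \le \e^{d}S_1$. We set
\begin{gather*}
\tau := \int_a^b\gamma \d\zeta, \qquad \nu := \sup_{\zeta}\ \gamma(\zeta)\,\norm{\cH(\zeta)^{1/2}P_1\cH(\zeta)^{1/2}}, \\
V := \sup_{a = \zeta_0 < \dots < \zeta_n = b}\ \sum_{j=1}^n d\big(S(\zeta_{j-1}),S(\zeta_j)\big) + 2\int_a^b\norm{Q^{1/2}P_1^{-1}P_0Q^{-1/2}} \d\zeta.
\end{gather*}
The bounds on $\cH$ imply $d(S(\zeta),S(\eta)) \le C\norm{\cH(\zeta)-\cH(\eta)}$, so $V$ is finite. From the definitions of $\nu$ and $\gamma$ we get
\begin{align} \label{eq:flux}
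|v^*P_1v| \le \nu\,|v|_{\zeta}^2 \qquad \text{and} \qquad v^*Q(\zeta)v \le \gamma(\zeta)\,(P_1v)^*S(\zeta)^{-1}P_1v.
\end{align}
For $s \in \C$, let $\Phi_s(\eta,\zeta)$ be the matrix that maps $f(\zeta)$ to $f(\eta)$ for the solutions of
\begin{align} \label{eq:ode}
P_1f' + P_0f = sQf.
\end{align}
It is an entire function of $s$. The second lemma is the sideways estimate.

\begin{lm} \label{lm:sideways}
Suppose $\cH$ is of bounded variation. Then
\begin{align*}
|\Phi_s(\eta,\zeta)v|_{\eta}^2 \le \e^{V+2\tau|\Re s|}\,|v|_{\zeta}^2 \qquad (\zeta,\eta \in [a,b],\ s \in \C,\ v \in \C^m).
\end{align*}
\end{lm}

\begin{proof}
Take a partition $(\zeta_j)$ of the interval between $\zeta$ and $\eta$, and replace $\cH$ by $\cH(\zeta_j)$ on $[\zeta_j,\zeta_{j+1})$. On this piece the matrix $SP_1^{-1}Q$ is constant and self-adjoint. So a solution of the modified equation~\eqref{eq:ode} satisfies
\begin{align*}
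\big|(f^*Sf)'\big| \le \big( 2\gamma\,|\Re s| + 2\norm{Q^{1/2}P_1^{-1}P_0Q^{-1/2}} \big)\,f^*Sf
\end{align*}
there. Passing from $S(\zeta_j)$ to $S(\zeta_{j+1})$ changes $\log f^*Sf$ by at most $d(S(\zeta_j),S(\zeta_{j+1}))$. We add these changes and let the mesh tend to zero. The step functions converge boundedly to $\cH$ at its points of continuity and hence in $L^1$. Thus the integrals and the solutions converge, and the estimate follows.
\end{proof}

Variation of constants from a point $\zeta$ to the endpoints, followed by integration over $\zeta$, now gives a constant $C$ with
\begin{align} \label{eq:trace}
|\cB x| + |\cC x| \le C\big(\norm{x} + \norm{(i\omega-\cA)x}\big) \qquad (x \in D(\cA),\ \omega \in \R).
\end{align}
The third lemma supplies the left inverse. The precise value of $\Lambda$ is needed for~\eqref{eq:sharp}.

\begin{lm} \label{lm:left-inverse}
Suppose $\cH$ is of bounded variation and \eqref{eq:lossless}, \eqref{eq:domination} hold. Then $A_0$ has a left inverse of type $(\tau,\Lambda)$ with $\Lambda = \tau\sqrt{\nu(\e^V+1)}$.
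\end{lm}

\begin{proof}
We treat $c = b$, the other case being symmetric. For $\xi \in X$ put
\begin{align*}
f_s(\zeta) := \int_{\zeta}^b\Phi_s(\zeta,\eta)P_1^{-1}\xi(\eta) \d\eta \qquad \text{and} \qquad L(s)\xi := Qf_s.
\end{align*}
Then $f_s$ is the unique solution of $sQf-P_1f'-P_0f = \xi$ with $f(b) = 0$. By~\eqref{eq:domination}, every $x \in D(A_0)$ has $(\cH x)(b) = 0$, and so $L(s)(s-A_0)x = x$. Moreover, $L$ is entire, and $\norm{L(s)} \le C\e^{\tau|\Re s|}$ by Lemma~\ref{lm:sideways}. We claim that
\begin{align} \label{eq:square-function}
\frac{1}{2\pi}\int_{\R}\norm{L(i\omega)\xi}^2 \d\omega \le \tau K\norm{\xi}^2, \qquad \text{where } K := \frac{\nu(\e^V+1)}{2}.
\end{align}
Granting this, the Paley--Wiener theorem shows that $\omega \mapsto L(i\omega)\xi$ is the Fourier transform of a function $F\xi \in L^2([-\tau,\tau],X)$. Then $\norm{F\xi}_1^2 \le 2\tau\norm{F\xi}_2^2 \le 2\tau^2K\norm{\xi}^2$, which proves the lemma.
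\smallskip

We prove~\eqref{eq:square-function} by duality. Fix $\zeta$ and $v \in C_c^{\infty}(\R,\C^m)$, and put
\begin{align*}
g(t,\eta) := \frac{1}{2\pi}\int_{\R}\e^{i\omega t}\,\Phi_{i\omega}(\eta,\zeta)v(\omega) \d\omega, \qquad
\mathcal{E}(t) := \int_{\zeta}^b g(t,\eta)^*Q(\eta)g(t,\eta) \d\eta.
\end{align*}
We have $Q\partial_tg = P_1\partial_{\eta}g+P_0g$ and hence $\mathcal{E}' = g^*P_1g\,\big|_{\eta=\zeta}^{\eta=b}$. By the Riemann--Lebesgue lemma and dominated convergence, $\mathcal{E}(t) \to 0$ both as $t \to \infty$ and as $t \to -\infty$. So \eqref{eq:flux}, Plancherel's theorem and Lemma~\ref{lm:sideways} give
\begin{align*}
\mathcal{E}(0) \le \frac12\int_{\R}|\mathcal{E}'| \d t \le \frac{\nu}{2}\int_{\R}\big(|g(t,b)|_b^2+|g(t,\zeta)|_{\zeta}^2\big) \d t \le \frac{K}{2\pi}\int_{\R}|v(\omega)|_{\zeta}^2 \d\omega.
\end{align*}
For $s = i\omega$, the product $f^*P_1\tilde{f}$ of two solutions of~\eqref{eq:ode} is constant. This means that $P_1\Phi_{i\omega}(\zeta,\eta)P_1^{-1} = \Phi_{i\omega}(\eta,\zeta)^*$, and therefore
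\begin{align*}
\bigg|\frac{1}{2\pi}\int_{\R}v(\omega)^*P_1f_{i\omega}(\zeta) \d\omega\bigg| = \bigg|\int_{\zeta}^b g(0,\eta)^*\xi(\eta) \d\eta\bigg| \le \mathcal{E}(0)^{1/2}\norm{\xi}.
\end{align*}
Since $v$ is arbitrary, we obtain $\frac{1}{2\pi}\int_{\R}|S(\zeta)^{-1/2}P_1f_{i\omega}(\zeta)|^2 \d\omega \le K\norm{\xi}^2$. The second inequality in~\eqref{eq:flux} turns this into
\begin{align*}
\frac{1}{2\pi}\int_{\R}f_{i\omega}(\zeta)^*Q(\zeta)f_{i\omega}(\zeta) \d\omega \le \gamma(\zeta)K\norm{\xi}^2.
\end{align*}
Integration over $\zeta$ yields~\eqref{eq:square-function}.
\end{proof}

We are ready for the main theorem. Its first assertion follows directly from the lemmas, and the work that remains concerns the transfer function.

\begin{thm} \label{thm:main}
Suppose $\cH$ is of bounded variation and \eqref{eq:lossless}, \eqref{eq:domination} hold. Then there is a passive controller whose closed-loop generator satisfies
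\begin{align*}
\e^{\tA T} = 0 \qquad \text{for} \qquad T = \tau\Big(\pi\sqrt{\nu\,(\e^V+1)}+2\pi+2\Big).
\end{align*}
The controller can be chosen to have a transfer function $G$ that is bounded and holomorphic for $\Re s > 0$ and satisfies $G(s)+G(s)^* \ge \eps$ there for some $\eps > 0$.
\end{thm}

\begin{proof}
In a first step, we choose the controller. By the theorem from~\cite{Sc} quoted in the introduction, the operator $\cA_1$ given by $u = -y$ generates an exponentially stable semigroup. So $(i\lambda-\cA_1)^{-1}$ is bounded uniformly in $\lambda \in \R$, and by~\eqref{eq:trace} the same is true of $\cC(i\lambda-\cA_1)^{-1}$. Put
\begin{align*}
(J\xi)(\lambda) := \pi^{-1/2}\,\cC(i\lambda-\cA_1)^{-1}\xi.
\end{align*}
For $\xi \in D(\cA_1)$, \eqref{eq:lossless} gives $\norm{\xi}^2 = 2\int_0^{\infty}|\cC\e^{\cA_1t}\xi|^2 \d t$. By Plancherel's theorem and density, $J$ is an isometry from $X$ to $L^2(\R,\C^k)$. For $\xi \in D(A_0)$ we have $\cC\xi = 0$ and hence $(JA_0\xi)(\lambda) = i\lambda(J\xi)(\lambda)$. So $J$ and the operator $B$ of multiplication by $\lambda$ form a spectral pair.

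Lemma~\ref{lm:left-inverse} and Theorem~\ref{thm:abstract} provide an isometric delay representation $\Psi$ of length $T$ with a positive multiple of $\Psi_J$ as a summand. Let $\tA$ be the generator of the left shift, as in the proof of Lemma~\ref{lm:delay}, and let $\Sigma$ be given by~\eqref{eq:Sigma}. This proves the first assertion.
\smallskip

In a second step, we find $c_0 > 0$ such that
\begin{align} \label{eq:nondegenerate}
\norm{\widehat{\Psi x_0}(\omega)} \ge c_0\norm{x_0} \qquad (\omega \in \R,\ x_0 \in \ker(i\omega-\cA)).
\end{align}
Let $\norm{x_0} = 1$ and $x := (i\omega-\cA_1)^{-1}x_0$. By~\eqref{eq:green},
\begin{align*}
1 = \scprd{x_0,(i\omega-\cA)x} = -\scprd{\cA x_0,x}-\scprd{x_0,\cA x} = (\cC x_0-\cB x_0)^*\cC x.
\end{align*}
Applying~\eqref{eq:trace} to $x_0$, we get $|(Jx_0)(\omega)| \ge c_1$ with $c_1 > 0$ independent of $\omega$ and $x_0$. The derivative of $Jx_0$ is uniformly bounded, by the resolvent bounds of the first step. So for all sufficiently small $\eta > 0$, independently of $\omega$ and $x_0$, we have
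\begin{align*}
|(Jx_0)(\lambda)| \ge c_1/2 \quad \text{and} \quad |\hat{\chi}(\omega-\lambda)| \ge \hat{\chi}(0)/2 > 0 \qquad (|\lambda-\omega| \le \eta).
\end{align*}
We restrict~\eqref{eq:Psi-J-hat}, as a function of $\lambda$, to this interval and find
\begin{align*}
\norm{\widehat{\Psi_Jx_0}(\omega)} \ge \frac{\hat{\chi}(0)}{2}\Big(c_1\sqrt{\eta/2}-\Lambda\eta\Big).
\end{align*}
The right-hand side is positive for small $\eta$, and \eqref{eq:nondegenerate} follows.
\smallskip

In a third step, we determine $\Sigma(s)$. Let $R(s)x_0$ be the $X$-component of $(s-\tA)^{-1}(x_0,0)$. The function $R$ is entire, $\norm{R(i\omega)} \le T$, and $(s-\cA)R(s) = 1$. Hence
\begin{align*}
\Gamma(s) := \big(\cB R(s),\cC R(s)\big) : X \to \C^{2k}
\end{align*}
is entire too, and \eqref{eq:Sigma} shows that $\Sigma(s) = \ran\Gamma(s)$. Since $R(s)(s-A_0)\xi = \xi$ for $\xi \in D(A_0)$, the kernel of $\Gamma(s)$ is $\ran(s-A_0)$. The orthogonal complement of this kernel is $\ker(\bar{s}+\cA)$. It has dimension at least $k$, being cut out of the $m$-dimensional solution space of an ordinary differential equation by $m-k$ conditions. So $\dim\Sigma(s) \ge k$.

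For $\Re s \ge 0$, \eqref{eq:passive} implies $|u+y| \le |u-y|$ on $\Sigma(s)$. Thus $(u,y) \mapsto u-y$ maps $\Sigma(s)$ bijectively onto $\C^k$, and
\begin{align*}
\Sigma(s) = \{(u,y) : u+y = \Theta(s)(u-y)\}
\end{align*}
with a contraction $\Theta(s) \in \C^{k\times k}$. If $\iota : \C^k \to X$ is a right inverse of $(\cB-\cC)R(s_0)$, then $\Theta(s) = (\cB+\cC)R(s)\iota\,\big((\cB-\cC)R(s)\iota\big)^{-1}$ near $s_0$. So $\Theta$ is continuous for $\Re s \ge 0$ and holomorphic for $\Re s > 0$.
\smallskip

In a last step, we show that $\Theta$ is uniformly strictly contractive. By the third step, every $(u,y) \in \Sigma(i\omega)$ equals $\Gamma(i\omega)x_0$ for some $x_0 \in \ker(i\omega-\cA)$. Put $x := R(i\omega)x_0$ and $\psi := (i\omega-\tA)^{-1}\Psi x_0$. As $\tA$ generates the left shift, $\psi(0) = \widehat{\Psi x_0}(\omega)$ and $\psi(T) = 0$. So \eqref{eq:lossless} and~\eqref{eq:nondegenerate} give
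\begin{align*}
-\Re u^*y = \Re\scprd{x,x_0} = \Re\scprd{\psi,i\omega\psi-\psi'} = \frac12\norm{\psi(0)}^2 \ge \frac{c_0^2}{2}\norm{x_0}^2.
\end{align*}
On the other hand, $|u-y| \le C(T+1)\norm{x_0}$ by~\eqref{eq:trace}. Since $|u-y|^2-|u+y|^2 = -4\Re u^*y$, there is $\vartheta < 1$ with $\norm{\Theta(i\omega)} \le \vartheta$ for all $\omega$. By the Phragm\'en--Lindel\"of principle, this bound holds in the whole half-plane. Consequently $G := (1-\Theta)^{-1}(1+\Theta)$ is bounded and holomorphic, it is the transfer function of $\Sigma$, and
\[
G+G^* = 2(1-\Theta)^{-1}(1-\Theta\Theta^*)(1-\Theta^*)^{-1} \ge (1-\vartheta^2)/2. \qedhere
\]
\end{proof}

If all data of the system are real, the controller can be taken real as well. To see this, restrict $\Psi$ to real states and regard $\cK$ as a real Hilbert space. The complexification of this real isometry has $\Psi/\sqrt{2}$ as a summand, so the proof applies to it.

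\section{Some applications}

We turn to the string and the beam considered in~\cite{Sc}. The string shows that Theorem~\ref{thm:main} is sharp.

\begin{ex} \label{ex:string}
Let the mass density $\rho$ and the modulus of elasticity $E$ of a string be of bounded variation and bounded below by a positive constant. The string is described by
\begin{align*}
\cH = \diag(1/\rho,E), \qquad P_1 = \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix}, \qquad P_0 = 0,
\end{align*}
where the components $f_1,f_2$ of $f = \cH x$ are velocity and force. We clamp the left end, $f_1(a) = 0$, and take $u = f_2(b)$ and $y = f_1(b)$. Then \eqref{eq:lossless} and~\eqref{eq:domination} hold with $c = b$. In terms of the impedance $Z := \sqrt{\rho E}$ we have $S = \diag(Z,1/Z)$ and
\begin{align*}
\tau = \int_a^b\sqrt{\rho/E} \d\zeta, \qquad \nu = 1, \qquad V = \operatorname{Var}(\log Z).
\end{align*}
Since $\sqrt{\e^V+1} \le \e^{V/2}+1/2$, Theorem~\ref{thm:main} gives $\Text \le \tau(\pi\e^{V/2}+10)$. $\blacktriangleleft$
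\end{ex}

For strings with one jump that lies closer to the controlled end, we can compute $\Text$ exactly and compare it with other ways of removing the energy.

\begin{thm} \label{thm:jump}
Suppose the string of Example~\ref{ex:string} consists of two homogeneous pieces with different impedances, and the piece at the clamped end has the travel time $\ell \in [\tau/2,\tau)$. Put $\theta := 2\arctan\e^{-V/2}$. Then the following statements hold.
\begin{itemize}
\item[(i)] $\Text = 2\tau+2\ell\big(\lceil\pi/\theta\rceil-2\big)$.
\item[(ii)] There is a unit vector $x_0$ such that every trajectory on $[0,\infty)$ with $x(0) = x_0$ and $\sup_t\norm{x(t)} \le 1$ satisfies $\norm{x(2n\ell)} \ge \cos(n\theta)$ for all $n \in \N$ with $n\theta \le \pi/2$.
\item[(iii)] If $\ell/\tau$ is irrational, then $\norm{\e^{\cA_{\mu}2n\ell}} \ge \cos^n\theta$ for all $\mu > 0$ and $n \in \N$.
\end{itemize}
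\end{thm}

\begin{proof}
We begin by unfolding the string. Let $Z_1$ and $Z_2$ be the impedances at the clamped and the controlled end, and put
\begin{align*}
r := \frac{Z_2-Z_1}{Z_2+Z_1}, \qquad q := \sqrt{1-r^2},
\end{align*}
so that $|r| = \tanh(V/2) = \cos\theta$. Use the travel time $\eta \in (0,\tau)$ from $a$ as the coordinate and set
\begin{align*}
w(\pm\eta) := \big(Z^{-1/2}f_2 \pm Z^{1/2}f_1\big)(\eta)/\sqrt{2}.
\end{align*}
This identifies $X$ unitarily with $L^2(-\tau,\tau)$, and $\cA w = w'$. The domain of $\cA$ consists of the functions that belong to $W^{1,2}$ on each of the three intervals separated by $\pm\ell$ and satisfy
\begin{align} \label{eq:transmission}
q\,w_{\mathrm{i}}^{\pm} = w_{\mathrm{o}}^{\pm}+r\,w_{\mathrm{o}}^{\mp}.
\end{align}
Here $w_{\mathrm{i}}^{\pm}$ and $w_{\mathrm{o}}^{\pm}$ are the limits at $\pm\ell$ from inside and from outside $(-\ell,\ell)$. For $D(A_0)$ one adds the conditions $w(\pm\tau) = 0$. For $\phi \in L^2(-\tau,\tau)$, define
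\begin{align*}
(\Pi\phi)(\eta) :=
\begin{cases}
\phi(\eta)+r\phi(\eta-2\ell)+r\phi(\eta+2\ell), & |\eta| < \ell, \\
q\,\phi(\eta), & \ell < |\eta| < \tau.
\end{cases}
\end{align*}
One recovers $\phi$ from $\Pi\phi$ first outside and then inside $(-\ell,\ell)$, so $\Pi$ is an isomorphism. Under it, \eqref{eq:transmission} becomes the continuity of $\phi$ at $\pm\ell$. Thus $\Pi$ maps $W_0^{1,2}(-\tau,\tau)$ onto $D(A_0)$, and $A_0\Pi\phi = \Pi\phi'$. Because $\tau \le 2\ell$, the functions $\phi(\cdot\pm2\ell)$ have essentially disjoint supports. Using $q^2+r^2 = 1$, we get
\begin{align} \label{eq:gram}
\scprd{\Pi\phi,\Pi\psi} = \int_{\R}\overline{\phi(\eta)}\,\big(\psi(\eta)+r\psi(\eta-2\ell)+r\psi(\eta+2\ell)\big) \d\eta.
\end{align}
Let $0 < \eps < \tau-\ell$, and choose $\phi_{\eps} \in C_c^{\infty}(-\eps,\eps)$ with $\norm{\phi_{\eps}}_2 = 1$. The states $\xi_s := \Pi\big(\phi_{\eps}(\cdot+s)\big)$ with $|s| \le \tau-\eps$ lie in $D(A_0)$ and satisfy
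\begin{align} \label{eq:pulse}
\frac{\mathrm{d}}{\mathrm{d}s}\xi_s = A_0\xi_s, \qquad \norm{\xi_s} = 1, \qquad \scprd{\xi_{-\ell},\xi_{\ell}} = r.
\end{align}
\smallskip

(i) The $n \times n$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere has the extreme eigenvalues $\pm\cos(\pi/(n+1))$. So vectors $p_1,\dots,p_n$ in a Hilbert space with $\sum_j\norm{p_j}^2 = 1$ satisfy Fej\'er's inequality
\begin{align} \label{eq:fejer}
\bigg|\Re\sum_{j=1}^{n-1}\scprd{p_j,p_{j+1}}\bigg| \le \cos\frac{\pi}{n+1},
\end{align}
and for real numbers $p_j$ the sum takes every value that this bound allows. The least $n$ with $|r| \le \cos(\pi/(n+1))$ is $n_0 := \lceil\pi/\theta\rceil-1 \ge 2$. Choose real $p_1,\dots,p_{n_0}$ with $\sum_j p_j^2 = 1$ and $\sum_j p_jp_{j+1} = r$, and define
\begin{align*}
(\Psi\Pi\phi)(t) := \sum_{j=1}^{n_0}p_j\,\phi\big(t-\tau-2\ell(j-1)\big).
\end{align*}
Only neighbouring terms overlap, so $\Psi$ is isometric by~\eqref{eq:gram}. It is a delay representation of length $2\tau+2\ell(n_0-1)$.

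Conversely, let $\Psi$ be any isometric delay representation of length $T$, and put $\psi := \Psi\xi_0$. By \eqref{eq:intertwine} and~\eqref{eq:pulse}, $\widehat{\Psi\xi_s}(\omega) = \e^{i\omega s}\hat{\psi}(\omega)$, that is, $\Psi\xi_s = \psi(\cdot+s)$. All these functions vanish outside $[0,T]$, so $\psi$ vanishes outside an interval of length $T-2\tau+2\eps$. Also $\norm{\psi}_2 = 1$ and $\scprd{\psi,\psi(\cdot+2\ell)} = r$. If the length were at most $2\ell(n_0-1)$, we could cut $\psi$ into $n_0-1$ pieces of length $2\ell$, and \eqref{eq:fejer} would contradict the minimality of $n_0$. Letting $\eps \to 0$, we get $T \ge 2\tau+2\ell(n_0-1)$. Now (i) follows from Lemma~\ref{lm:delay}.
\smallskip

(ii) Take $x_0 := \xi_{-\ell}$. By~\eqref{eq:pulse}, the function $s \mapsto \scprd{\xi_s,x(t+\ell+s)}$ is constant on $[-\ell,\ell]$, so
\begin{align*}
\scprd{\xi_{\ell},x(t+2\ell)} = \scprd{\xi_{-\ell},x(t)} \qquad (t \ge 0).
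\end{align*}
The lines through $\xi_{-\ell}$ and $\xi_{\ell}$ enclose the angle $\theta$. The triangle inequality for angles gives
\begin{align*}
\arccos|\scprd{\xi_{-\ell},x}| \le \arccos|\scprd{\xi_{\ell},x}|+\theta
\end{align*}
for unit vectors $x$. It also holds for $\norm{x} \le 1$, as one sees by adding an orthogonal component to $x$. By induction, $\arccos|\scprd{\xi_{-\ell},x(2n\ell)}| \le n\theta$, which implies (ii).
\smallskip

(iii) The damper imposes $w(\tau) = \frac{\mu-Z_2}{\mu+Z_2}\,w(-\tau)$. Solved for the waves that leave the jump, \eqref{eq:transmission} reads
\begin{align} \label{eq:scattering}
w_{\mathrm{i}}^+ = r\,w_{\mathrm{i}}^-+q\,w_{\mathrm{o}}^+, \qquad w_{\mathrm{o}}^- = q\,w_{\mathrm{i}}^--r\,w_{\mathrm{o}}^+.
\end{align}
Following the characteristics, we see that on $(-\ell,\ell)$ the solution with initial value $\phi_{\eps}$ is a locally finite sum
\begin{align*}
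w(t,\eta) = \sum_{j,l \ge 0}c_{jl}\,\phi_{\eps}\big(\eta+t-2\ell j-2(\tau-\ell)l\big).
\end{align*}
Here $j$ and $l$ count the round trips in the two pieces, and $c_{j0} = r^j$. As $\ell/\tau$ is irrational, $2\ell j+2(\tau-\ell)l = 2n\ell$ only for $(j,l) = (n,0)$. For fixed $n$ and small $\eps$, therefore, $\scprd{\phi_{\eps},w(2n\ell,\cdot)} = r^n$.
\end{proof}

\begin{cor} \label{cor:sharp}
Let $\tau,V > 0$, and consider all strings as in Example~\ref{ex:string} with travel time $\tau$ and $\operatorname{Var}(\log Z) = V$.
\begin{itemize}
\item[(i)] The supremum of $\Text$ over these strings lies between $\tau(\pi\e^{V/2}-2)$ and $\tau(\pi\e^{V/2}+10)$.
\item[(ii)] For every $T < \tau(\frac{\pi}{2}\e^{V/2}-2)$, one of these strings has an initial state from which no trajectory with $\sup_t\norm{x(t)} \le \norm{x(0)}$ vanishes for all $t \ge T$.
\item[(iii)] One of these strings has $\norm{\e^{\cA_{\mu}t}} \ge 1/2$ for all $\mu > 0$ and $0 \le t \le \tau\lfloor\e^V/4\rfloor$.
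\end{itemize}
\end{cor}

\begin{proof}
The upper bound in (i) was obtained in Example~\ref{ex:string}. For the other assertions we use Theorem~\ref{thm:jump} together with $\theta \le 2\e^{-V/2}$. As $\ell \to \tau$, the extinction time tends to $2\tau(\lceil\pi/\theta\rceil-1) \ge \tau(\pi\e^{V/2}-2)$, which gives (i). The largest $n$ with $n\theta < \pi/2$ satisfies $2n\ell \ge \ell(\frac{\pi}{2}\e^{V/2}-2)$, and taking $\ell$ close to $\tau$ gives (ii). Finally, $\cos^n\theta \ge 1-2n\e^{-V} \ge 1/2$ for $n \le \e^V/4$. Since $2\ell \ge \tau$ and $\norm{\e^{\cA_{\mu}t}}$ is non-increasing, (iii) follows.
\end{proof}

\begin{ex}
For a moderate jump, a passive law that stops the string can be written down. In the situation of Theorem~\ref{thm:jump}, let $|r| \le 1/2$. Determine the incoming wave $w(t,\tau)$ from the outgoing wave $w(t,-\tau)$ by
\begin{align*}
q^2\,w(t,\tau)+r\,w(t-2\ell,\tau) = -r^2\,w(t-4\ell+2\tau,-\tau),
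\end{align*}
both signals being zero for $t < 0$. In the right half-plane, the reflection coefficient of this law has modulus at most $r^2/(q^2-|r|) \le 1$, so the law supplies no net energy. Together with~\eqref{eq:scattering}, it forms a system of difference equations whose sources come from the initial state and have compact support. With $p := \e^{-2\ell s}$, the determinant of this system is
\begin{align*}
(q^2+rp)(1-rp)-r^2p(r-p) = q^2.
\end{align*}
It is constant, so by Cramer's rule all waves have compact support in time. $\blacktriangleleft$
\end{ex}

\begin{ex}
Consider the Timoshenko beam of~\cite{Sc} (Example~4.2), which has the energy density $\cH = \diag(K,1/\rho,EI,1/I_r)$. Let the shear modulus $K$, the mass density $\rho$, the bending stiffness $EI$ and the rotatory inertia $I_r$ be of bounded variation and bounded below by a positive constant. The beam is clamped at $a$. The input consists of force and moment at $b$, and the output of velocity and angular velocity at $b$. Then \eqref{eq:lossless} is the power balance, and \eqref{eq:domination} holds because $u$ and $y$ together are the four components of $(\cH x)(b)$. By Theorem~\ref{thm:main}, a passive controller at $b$ stops the beam in the time~\eqref{eq:T}, where
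\begin{align*}
\tau = \int_a^b\max\Big\{\sqrt{\rho/K},\sqrt{I_r/EI}\Big\} \d\zeta.
\end{align*}
We do not claim that this time is close to optimal for beams. $\blacktriangleleft$
\end{ex}

\end{document}
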